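# ADMISSIBLE MINIMAX ESTIMATION OF A NORMAL MEAN: ALAM'S FAMILY WITH AN ARBITRARY COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

We study the generalized Bayes estimator of a $p$-variate normal mean $\xi$ under the prior $\|\xi\|^{2\nu-p}$, for a known covariance matrix and the invariant quadratic loss. Its maximum risk is found with relative error $O(p^{-1/6})$, uniformly over all covariance matrices and over the admissible range $0<\nu\le1$. For large $p$ we obtain a criterion for exact minimaxity which is necessary and sufficient apart from a vanishing margin. For equal variances we show that the admissible minimax members form an interval $\nu_p^*\le\nu\le1$ for every $p\ge3$, and we find the two leading terms of $\log\nu_p^*$.

## 0. Summary

Alam proved that this estimator is admissible and minimax when the covariance is $\sigma^2I$ and $\nu_p\le\nu<1$, where $\nu_p\to\frac34$. We show that the true lower limit is $(2/e)^{p/2}\exp\{-(1+o(1))(\frac38p\log p)^{1/2}\}$. We also remove the assumption on the covariance. In high dimension, and outside a vanishing margin, minimaxity is decided by a trace inequality together with one explicit function of a real variable. No bound on the condition number is needed.

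## 1. Introduction

Suppose that $X\sim N_p(\xi,\Sigma)$, where $p\ge3$ and $\Sigma$ is known and positive definite, and that the loss is

$$L(\hat\xi,\xi)=(\hat\xi-\xi)'\Sigma^{-1}(\hat\xi-\xi).\tag{1.1}$$

The estimator $X$ is minimax, with constant risk $p$. For $0<\nu<p/2$, let $\eta(X)$ be the posterior mean of $\xi$ under the prior density

$$\|\xi\|^{2\nu-p}\ \propto\ \int_0^\infty t^{-p/2}e^{-\|\xi\|^2/2t}\,t^{\nu-1}\,dt,\tag{1.2}$$

and let $R(\xi)$ be its risk. This is the exchangeable normal hierarchy with a power prior on the variance $t$. The value $\nu=1$ gives Stein's harmonic prior, and $\nu=\frac12$ gives the flat prior on $t^{1/2}$.

For $\Sigma=\sigma^2I$, Alam [1] extended a theorem of Baranchik [2] and deduced that $\eta$ is admissible and minimax when

$$\nu_p=\tfrac14\{2p+5-(4p^2+8p-7)^{1/2}\}\le\nu<1.$$

Stein's argument with superharmonic functions [17] gives minimaxity for $\nu\ge1$. General sufficient conditions were found by Efron and Morris [9] and by Fourdrinier, Strawderman and Wells [11]. The result of Maruyama [13] covers $\nu\ge(p+2-2\nu)/(\frac32p-\nu)$, a limit which tends to $\frac23$. Maruyama and Matsuda [15] reach $\nu=\frac12$ for large $p$, but their condition also keeps $\nu$ bounded away from zero.

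For general $\Sigma$, admissible minimax estimators are usually obtained by letting the prior depend on $\Sigma$, so that the shrinkage is a function of a single quadratic form. See Berger [3], Bock [6], and Maruyama, Brown and George [14]. Conditions comparing a trace with a largest eigenvalue appear in [6], [14] and Brown [8]. Berger and Robert [4] study the frequentist behavior of hierarchical Bayes estimators, including their minimaxity. Morris and Lysy [16] recommend the prior (1.2) with $\nu=1$ for unequal variances, and assess it by risks averaged over $\xi$. Stein's argument applies to that prior when the matrix of the loss is $\Sigma^{-2}$, but not under (1.1). We know of no earlier determination of the maximum risk of $\eta$ for unrestricted $\Sigma$.

Let $1=d_1\ge\dots\ge d_p>0$ be the eigenvalues of $\Sigma$ divided by the largest one. For $0<b\le1$ put

$$b_i=\frac{d_ib}{1-(1-d_i)b},$$

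and for $0<b<1$ put

$$g(b)=b^{-\nu-1}(1-b)^{\nu-1}\prod_{i=1}^p\big(b_ie^{1-b_i}\big)^{1/2}.\tag{1.3}$$

For $0<b\le1$ define

$$G(b)=\int_0^bg(a)\,da,\qquad V(b)=2\log\frac{G(1)}{G(b)},\qquad \Psi(b)=\inf_{0<a<b}\ b\,\frac{V(a)-V(b)}{b-a}.\tag{1.4}$$

Finally, let

$$\Psi^*=\sup_{0<b\le1}\Psi(b),\qquad \kappa=\sup_{0<b\le1}\frac{\Psi(b)-p}{pb^2},\qquad D=2\sum_{i=1}^pd_i-p-4+2\nu.\tag{1.5}$$

Our results are the following.

**THEOREM 1.1.** *There is an absolute constant $C$ such that, for all $p\ge3$, all $\Sigma$ and all $0<\nu\le1$,*

$$\Big|\sup_\xi R(\xi)-\Psi^*\Big|\le Cp^{-1/6}\,\Psi^*.$$

**THEOREM 1.2.** *Let $0<\nu\le1$. Then $\eta(X)$ is admissible, and it can be minimax only if $D\ge0$. For every $\varepsilon>0$ there is $p_0(\varepsilon)$, not depending on $\Sigma$ or $\nu$, such that for $p\ge p_0(\varepsilon)$:*

(i) *if $\kappa\le-\varepsilon$ and $D\ge0$, then $R(\xi)<p$ for all $\xi$;*

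(ii) *if $\kappa>\varepsilon$, then $\eta(X)$ is not minimax.*

**THEOREM 1.3.** *Let $\Sigma=\sigma^2I$. For every $p\ge3$ there is $\nu_p^*\in(0,\nu_p]$ such that $\eta(X)$ is admissible and minimax if and only if $\nu_p^*\le\nu\le1$. As $p\to\infty$,*

$$\log\frac1{\nu_p^*}=\frac p2\log\frac e2+(1+o(1))\Big(\frac38\,p\log p\Big)^{1/2}.\tag{1.6}$$

The condition $D\ge0$ controls the risk at infinity, and $\kappa$ accounts for the rest of the parameter space. Two applications show how the conditions interact.

**COROLLARY 1.1.** *Fix $0<\nu\le1$.*

(a) *Fix $K<3$. For all large $p$ and all $\Sigma$ with condition number at most $K$, $\eta(X)$ is minimax if and only if $D\ge0$. For each $K>3$ this statement is false for all large $p$.*

(b) *Fix an integer $m\ge3$ and $\tau>0$. Let $m$ of the $d_i$ equal $e^{-\tau p}$ and let the others equal $1$. For all large $p$, $\eta(X)$ is minimax if $(m-2\nu)\tau<1-\log2$, and is not minimax if $(m-2\nu)\tau>1-\log2$.*

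We do not compute $p_0(\varepsilon)$, and Theorem 1.2 leaves open the case $D\ge0$, $-\varepsilon<\kappa\le\varepsilon$. The assertions about admissibility are applications of a theorem of Brown [7] and are not new; compare Berger and Strawderman [5]. They are verified in Section 3. The other assertions are proved in Section 2.

## 2. Main results

A rotation or a change of scale preserves the loss and multiplies the prior by a constant. We may therefore take $\Sigma=\operatorname{diag}(d_1,\dots,d_p)$. Unless stated otherwise, $0<\nu\le1$, and $C$ denotes an absolute constant which may change from line to line. Write

$$q=p-2\nu,\qquad \delta_i=1-d_i,\qquad k_i=\frac{b_i}{d_i}=\frac b{1-\delta_ib},\qquad S=\|\xi\|^2,\qquad D_2=\sum(1-d_i)(1-3d_i).$$

Let $W_i=X_i/\sqrt{d_i}=\theta_i+Z_i$, where $\theta_i=\xi_i/\sqrt{d_i}$ and $Z$ is standard normal.

In (1.2) put $b=1/(1+t)$, so that $b_i=d_i/(d_i+t)$. Given $t$, the $X_i$ are independent $N(0,d_i+t)$. Hence the posterior density of $b$ is proportional to

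$$g(b)\exp\Big\{-\tfrac12\sum(W_i^2-1)b_i\Big\}=g(b)\exp\{-\tfrac12(F+2N+T)\},\tag{2.1}$$

where

$$F(b)=\sum\theta_i^2b_i,\qquad N(b)=\sum\theta_iZ_ib_i,\qquad T(b)=\sum(Z_i^2-1)b_i.$$

We write $\langle\cdot\rangle$ for posterior expectation, and $E$ for expectation over $X$ with $\xi$ fixed. Then $\eta_i(X)=(1-\langle b_i\rangle)X_i$.

We begin with an identity for the risk, valid for $0<\nu<p/2$. The prior density $\pi$ of $\theta$ is homogeneous of degree $2\nu-p$, so that $\operatorname{div}(\theta\pi)=2\nu\pi$. Integrate the divergence of $\theta\pi(\theta)e^{-\|w-\theta\|^2/2}$. The flux through a small sphere of radius $r$ is $O(r^{2\nu})$, so the posterior mean of $\theta'(\theta-w)$ equals $2\nu$. The divergence of the posterior mean $\hat\theta(w)$ is the trace of the posterior covariance. Therefore

$$\operatorname{div}\hat\theta=2\nu+w'\hat\theta-\|\hat\theta\|^2.\tag{2.2}$$

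Stein's identity $E(W-\theta)'\hat\theta=E\operatorname{div}\hat\theta$ (see [17]) now gives $E\|\hat\theta\|^2=2\nu+\theta'E\hat\theta$. Thus

$$R(\xi)=2\nu+\theta'E(W-\hat\theta)=2\nu+E\langle F+N\rangle=2\nu+E\sum\xi_iX_i\langle k_i\rangle.\tag{2.3}$$

We need three properties of $V$. First, $V$ is continuous and decreasing, with $V(0+)=\infty$ and $V(1)=0$. So, for $\lambda\ge0$, the function $\lambda u+V(u)$ attains its minimum over $0<u\le b$ at some point $a$. Comparison with the points $u<a$ and with $u=b$ gives

$$\lambda a\le\Psi(a),\qquad V(a)-V(b)\le\lambda(b-a).\tag{2.4}$$

Second, $g(b)$ is a constant multiple of $b^{q/2-1}(1-b)^{\nu-1}\prod(1-\delta_ib)^{-1/2}e^{-b_i/2}$. Hence

$$|V(a)-V(\tfrac12)+q\log(2a)|\le Cp,\qquad 0<a\le\tfrac12.\tag{2.5}$$

Third, $-bV'(b)\to q$ as $b\to0$. Since $\log(b/a)\ge(b-a)/b$ and $\Psi(b)\le2\{V(b/2)-V(b)\}$, it follows that $p/3\le q\le\Psi^*<\infty$.

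**Proof of Theorem 1.1.** Put $\gamma=\frac12p^{-1/6}$. We bound $N$ and $T$ by using the ordering of the $b_i$, an idea familiar from the theory of ordered linear smoothers (Kneip [12]). Let

$$N^*=\max_{0\le j\le p}\Big\{\Big|\sum_{i\le j}\theta_iZ_i\Big|-\frac{\gamma^2}8\sum_{i\le j}\theta_i^2\Big\},\qquad T^*=\max_{j\le p}\Big|\sum_{i\le j}(Z_i^2-1)\Big|,\qquad H=2N^*+T^*.$$

The maximal inequality for exponential martingales gives $\Pr(N^*>x)\le2e^{-\gamma^2x/4}$, and Doob's inequality gives $ET^{*2}\le8p$. Since $1\ge b_1\ge\dots\ge b_p>0$, summation by parts yields, for all $b$ simultaneously,

$$|N|\le\tfrac18\gamma^2F+H,\qquad |2N+T|\le\tfrac14\gamma^2F+H,\qquad\text{where }EH\le Cp^{1/2}.\tag{2.6}$$

Let $h$ be a continuous non-increasing function on $(0,1]$ with $\Psi\le h$. We claim that

$$R(\xi)\le(1+C\gamma)\,E\langle h(b/2)\rangle+Cp^{5/6}.\tag{2.7}$$

Let $\mathcal A=\{b:(1-\gamma)^2F(b)>h(b/2)\}$. Take $b\in\mathcal A$, put $r=F(b)$ and $\lambda=(1-\gamma)r/b$, and let $a$ be as in (2.4). If $a\ge(1-\gamma)b$, then

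$$(1-\gamma)^2r\le\lambda a\le\Psi(a)\le h(b/2),$$

which is impossible. So $a<(1-\gamma)b$. Each ratio $b_i/b$ is non-decreasing in $b$, whence $F(a)\le ra/b$. By (2.4),

$$F(b)+V(b)-F(a)-V(a)\ge(r/b-\lambda)(b-a)\ge\gamma^2r.\tag{2.8}$$

Let $j$ be the integer with $j-1<r\le j$. By (2.6), the integral of (2.1) over $\{u\le b:F(u)>j-1\}$ is at most

$$G(b)\exp\{-\tfrac12(r-1)+\tfrac18\gamma^2r+\tfrac12H\}.$$

Its integral over $(0,a]$ is at least $G(a)\exp\{-\frac12F(a)-\frac18\gamma^2r-\frac12H\}$. By (2.8), the ratio of the two integrals is at most $\exp(H+1-\gamma^2j/4)$.

As $b$ increases through $\mathcal A_j=\mathcal A\cap\{j-1<F\le j\}$, the sets $\{u\le b:F(u)>j-1\}$ increase and cover $\mathcal A_j$. The posterior probability of $\mathcal A_j$ therefore has the same bound. Summing over $j\ge1$, we get

$$\big\langle\exp(\tfrac18\gamma^2F1_{\mathcal A})\big\rangle\le1+8\gamma^{-2}e^{H+1}.$$

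By Jensen's inequality,

$$E\langle F1_{\mathcal A}\rangle\le8\gamma^{-2}\{EH+1+\log(9/\gamma^2)\}\le Cp^{5/6}.$$

Outside $\mathcal A$ we have $F(b)\le(1-\gamma)^{-2}h(b/2)$. Now (2.7) follows from (2.3) and (2.6). The choice $h=\Psi^*$ gives the upper bound of the theorem, because $\Psi^*\ge p/3$.

For the lower bound, fix $b_0$ with $\psi=\Psi(b_0)>0$. Take $\xi=(\lambda^{1/2},0,\dots,0)'$ with $\lambda=(1-\gamma)\psi/b_0$. Then

$$F(b)=\lambda b=(1-\gamma)(\psi-2A),\qquad\text{where } A=\psi(b_0-b)/(2b_0).$$

Under the probability density $g/G(b_0)$ on $(0,b_0]$, the variable $A$ is nonnegative. By (1.4) it is stochastically no larger than a standard exponential variable, so the mean of $e^{(1-\gamma/2)A}$ is at most $2/\gamma$.

By (2.1) and (2.6), the posterior density conditioned on $b\le b_0$ is at most $g/G(b_0)$ multiplied by $\exp\{(1-\gamma)A+\frac14\gamma^2\psi+H\}$. Jensen's inequality, applied to $e^{\gamma A/2}$, shows that the conditional posterior mean of $2A$ is at most

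$$\gamma\psi+4\gamma^{-1}\{H+\log(2/\gamma)\}.$$

For $b>b_0$ we have $A<0$. Hence $E\langle F\rangle\ge(1-\gamma)^2\psi-Cp^{2/3}$. By (2.3) and (2.6),

$$R(\xi)\ge(1-3\gamma)\psi-Cp^{2/3}.$$

Letting $\psi$ approach $\Psi^*$ completes the proof. ∎

**Proof of Theorem 1.2.** We first show that $D\ge0$ is necessary. In this step $p$, $\Sigma$ and $\nu<p/2$ are fixed. We have $k_i\ge b$ and $k_i=b+O(b^2)$. Substitute $v=\|x\|^2b$ in (2.1) and let $\|x\|\to\infty$. The range $b>\frac12$ makes an exponentially small contribution, and dominated convergence applies on the rest. Thus the posterior law of $v$ tends to $\chi^2_q$ with all its moments, uniformly in the direction of $x$. If $m_\pi$ is the marginal density of $X$, we obtain

$$m_\pi(x)\sim\text{const}\cdot\|x\|^{-q},\qquad \langle k_i\rangle\sim q\|x\|^{-2},\qquad \operatorname{Var}(k_i\mid x)\sim2q\|x\|^{-4}.\tag{2.9}$$

Since $\partial\langle k_i\rangle/\partial x_i=-x_i\operatorname{Var}(k_i\mid x)$, Stein's identity gives

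$$R(\xi)-p=E\sum d_i\{X_i^2\langle k_i\rangle^2+2X_i^2\operatorname{Var}(k_i\mid X)-2\langle k_i\rangle\}.$$

The integrand is bounded. For $\xi=(S^{1/2},0,\dots,0)'$ and $S\to\infty$, (2.9) shows that

$$S\{R(\xi)-p\}\to q\Big(q+4-2\sum d_i\Big)=-qD.$$

So minimaxity requires $D\ge0$.

Parts (i) and (ii) use Lemmas 2.1 and 2.2, which are proved at the end of this section. By Lemma 2.1 (a) and (c), for $p\ge8$ and $0<\beta\le\beta_0$,

$$D_2\le\frac D\beta+\frac{\Psi(\beta)-p+6}{\beta^2}+Cp\beta.\tag{2.10}$$

Consider (i). The hypothesis is that $\Psi(b)\le p(1-\varepsilon b^2)$ for all $b$. Apply (2.4) with $b=1$ and $\lambda=2p$. This gives $a\le\frac12$ and $V(a)\le2p$, so $V(\frac12)\le2p$.

Choose $\beta=\beta(\varepsilon)$ small. For large $p$, (2.10) gives $D_2\le D/\beta-\varepsilon p/2$. Apply Lemma 2.2 with $\alpha=\varepsilon/4$, and enlarge its constant $L$ so that $L\ge2/\beta$. For $S\ge Lp$ and $\rho=p/S$ we obtain

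$$R(\xi)-p\le-D\rho(\tfrac12-\rho/\beta)-\tfrac14\varepsilon p\rho^2<0.$$

Now let $S\le Lp$. Then $F\le Lp$ on $(0,\frac12]$. By (2.1), (2.5) and (2.6), for $c\le\frac12$ the posterior probability of $b\le c$ is at most $(2c)^{q/2}e^{Cp+Lp+H}$. Choose $c=c(L)$ so that this is at most $\frac12$ whenever $H\le p$. For large $p$ we have $\Pr(H\le p)\ge\frac12$, and so $E\langle b^2\rangle\ge c^2/4$. With $h(b)=p(1-\varepsilon b^2)$, (2.7) gives

$$R(\xi)\le p(1-\varepsilon c^2/16)+Cp^{5/6}.$$

This is less than $p$ for $p\ge p_0(\varepsilon)$, which proves (i).

For (ii), suppose that $\eta$ is minimax. Then $D\ge0$, and Theorem 1.1 gives $\Psi^*\le p+Cp^{5/6}$ for large $p$. Insert (2.10) in Lemma 2.1 (a). Since $-Db+Db^2/\beta\le0$ for $b\le\beta$, the function $P$ of that lemma satisfies

$$P(b)\le p+Cpb^2(\beta+p^{-1/6}\beta^{-2}),\qquad 0<b\le\beta.$$

By Lemma 2.1 (b), the same bound holds for $\Psi(b)$ when $b\le\beta$. It also holds when $b>\beta$, by the bound on $\Psi^*$. Hence $\kappa\le C(\beta+p^{-1/6}\beta^{-2})$. Taking first $\beta$ small and then $p$ large, we get $\kappa\le\varepsilon$. ∎

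The remaining proofs need an estimate of $V$. Put $u(x)=\log(1+x)-x/(1+x)$ and $U(t)=\sum u(t/d_i)$. With $b=1/(1+t)$,

$$G(b)=\int_t^\infty s^{\nu-1}e^{-U(s)/2}\,ds,\qquad \frac{ps}{(1+s)^2}\le U'(s)\le\frac ps.$$

Let $b$ range over a compact subset of $(0,1)$. For large $p$, these bounds on $U'$ show that $G(b)$ lies between two constant multiples of $p^{-1}e^{-U(t)/2}$. Also $G(1)\le1/\nu+G(\frac12)$. Therefore, for large $p$ and uniformly on such subsets,

$$V(b)=2\log G(1)+U(t)+O(\log p),\qquad G(1)\le2/\nu.\tag{2.11}$$

**Proof of Theorem 1.3.** Here $\Sigma=I$. With $y=\|X\|^2$, the posterior density of $s=1-b$ is proportional to

$$s^{\nu-1}(1-s)^{q/2-1}e^{ys/2}.\tag{2.12}$$

Let $\phi(y)=\langle s\rangle$, which increases with $y$. We use the identity $E\{\xi'Xf(\|X\|^2)\}=S\,Ef(Y)$, where $Y$ is noncentral chi-square with $p+2$ degrees of freedom and mean $p+2+S$ (see [6]). Then (2.3) becomes

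$$R(\xi)=2\nu+S-S\,E\phi(Y).\tag{2.13}$$

Expanding the exponential in (2.12), we find that

$$\frac{1-\phi(y)}q=\sum_{j\ge0}\frac{w_j}{p+2j}=:h_\nu(y),\qquad\text{where } w_j\propto\frac{(\nu)_j\,(y/2)^j}{(p/2)_j\,j!},\quad\sum w_j=1,$$

and $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$. So for $0<\nu<p/2$ the estimator is minimax if and only if

$$S\,Eh_\nu(Y)\le1\quad\text{for all }S\ge0.\tag{2.14}$$

For $\nu'>\nu$ the ratio $(\nu')_j/(\nu)_j$ increases with $j$. Hence $h_\nu(y)$ decreases with $\nu$. It is also bounded and continuous in $\nu$, and it tends to $1/p$ as $\nu\to0$. Thus (2.14) fails at $S=2p$ for small $\nu$, and it holds for $\nu_p\le\nu<1$ by [1]. It therefore holds exactly on an interval $[\nu_p^*,p/2)$ with $0<\nu_p^*\le\nu_p$. Together with Section 3, this proves the first assertion.

To prove (1.6), put

$$\Lambda(y)=\tfrac12\{y-p-p\log(y/p)\},\qquad y_z=2p+z(6p\log p)^{1/2}.$$

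Fix $z>0$ and let $\nu=e^{-\Lambda(y_z)}$. Then

$$\log(1/\nu)=\tfrac p2\log\tfrac e2+z(\tfrac38p\log p)^{1/2}+O(\log p).$$

It suffices to show that, for large $p$, $\eta$ is minimax if $z<1$ and is not minimax if $z>1$.

Let $y\ge2p$ with $y/p$ bounded. The integral of (2.12) over $(0,p^{-2})$ is $(1+o(1))/\nu$. On $(p^{-2},1)$ the factor $s^{\nu-1}$ lies between $1$ and $p^2$. By Laplace's method, the integral over that interval is $e^{\Lambda(y)+O(\log p)}$, and it is concentrated at $s=1-p/y+o(1)$. Consequently, for fixed $0<z'<z<z''$,

$$\phi(y_{z'})\le2p^{-2},\qquad \phi(y)=1-p/y+o(1)\quad\text{uniformly for }y\ge y_{z''},\ y/p\text{ bounded}.\tag{2.15}$$

Next, for each fixed $x>0$,

$$\Pr(Y>y_x)=p^{-x^2/2+o(1)}\quad\text{when }|S-p|\le p^{1/2}.\tag{2.16}$$

Indeed, for $S=p+2$ the variable $Y$ is a sum of $p+2$ independent copies of $(Z_1+1)^2$, which has mean $2$, variance $6$ and a moment generating function near zero. By Cramér's theorem ([10], Section XVI.7), the tail of the standardized sum is asymptotic to the normal tail at levels $o(p^{1/6})$. This gives (2.16) for $S=p+2$. For the other values of $S$, a coupling with the same normal errors changes $Y^{1/2}$ by $O(1)$, which does not affect (2.16).

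Suppose $z>1$. Take $1<z'<z$ and $S=p+p^{1/2}$. By (2.15) and (2.16), $S\,E\phi(Y)=o(p^{1/2})$. So $R(\xi)>p$ by (2.13).

Suppose $z<1$. Take $z<z''<1$ and $\frac12<\zeta<1-z''^2/2$. By (2.11), $V(\frac12)\le p/2+o(p)$. Let $L\ge4$ be given by Lemma 2.2 with $\alpha=1$. There are four ranges of $S$.

1. If $S\le p-1$, then $R(\xi)\le2\nu+S<p$.
2. Let $p-1\le S\le p+p^\zeta$. Since $Y$ increases stochastically with $S$, (2.15) and (2.16) give $S\,E\phi(Y)\ge p^{1-z''^2/2+o(1)}>p^\zeta+2\nu$. So $R(\xi)<p$.
3. Let $p+p^\zeta\le S\le Lp$. By Chebyshev's inequality, with probability tending to one uniformly, $Y\ge y_{z''}$ and $Y=(p+S)(1+o(1))$. So $R(\xi)=pS/(p+S)+o(p)<p$.
4. Let $S\ge Lp$. Here $D\ge p-4$ and $D_2=0$, and Lemma 2.2 gives $R(\xi)-p\le-\frac12(p-4)\rho+p\rho^2<0$.

This proves (1.6). ∎

By (2.2), the unbiased estimate of the risk for $\Sigma=I$ is $y\{1-\phi^2(y)\}-p+4\nu$. By (2.15), for every fixed $z>0$ and large $p$, it exceeds $p$ at $y=2p+1$. The second term of (1.6) therefore cannot be reached by bounding this estimate pointwise by $p$.

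**Proof of Corollary 1.1.** For the first assertion of (a) we may assume $2\le K<3$. Put $\delta=1-1/K$, so that $\frac12\le\delta<\frac23$. If $D\ge0$, the $\delta_i$ lie in $[0,\delta]$ and have average at most $\frac12$. By convexity,

$$\frac1p\sum\frac{1-b}{(1-\delta_ib)^2}\le(1-b)\Big\{1+\frac{(1-\delta b)^{-2}-1}{2\delta}\Big\}=1-b^2\,\frac{2-3\delta+\delta(2\delta-1)b}{2(1-\delta b)^2}.$$

The right side is at most $1-(1-\frac32\delta)b^2$. The remaining part of $P$ in (2.17) is non-positive for $b\le\nu$ and is bounded on $(0,0.99]$. Hence there is $c>0$ such that $2\le P(b)\le p(1-cb^2)$ on $(0,0.99]$ for large $p$. Lemma 2.1 (b) gives $\Psi(b)\le p(1-cb^2/3)$ there.

Since $u(x)\le x^2/2$, (2.11) gives $V(10/11)\le0.045p+o(p)$. For $b\ge0.99$ it follows that

$$\Psi(b)\le V(10/11)/(0.99-10/11)\le0.6p.$$

So $\kappa$ is bounded above by a negative constant, and Theorem 1.2 applies.

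If $K>3$, put $\delta=1-1/K>\frac23$. Let $\lfloor(p/2-2)/\delta\rfloor$ of the $d_i$ equal $1/K$, and let the others equal $1$. Then $0\le D\le4$ and $D_2\sim\frac12(3\delta-2)p$. With a small fixed $\beta$, (2.10) shows that $\kappa$ exceeds a positive constant for large $p$. So $\eta$ is not minimax.

In (b) we have $D>0$ for large $p$. Since $m>2\nu$, the substitution $s=e^{-\tau p}x$ shows that $G(1)$ lies between two constant multiples of $e^{-\nu\tau p}$. Put $\chi=(m-2\nu)\tau$. By (2.11),

$$V(b)/p\to\chi+b-1-\log b$$

uniformly on compact subsets of $(0,1)$.

If $\chi<1-\log2$, the limit at $b=\frac12$ is less than $\frac12$. There are then $b_*<1$ and $c>0$ such that, for large $p$ and $b\ge b_*$,

$$\Psi(b)\le bV(\tfrac12)/(b-\tfrac12)\le(1-c)p.$$

On $(0,b_*]$ we have $P(b)=p(1-b)-2\nu+O(b)$, so that $2\le P(b)\le p(1-b^2/2)$ for large $p$. Lemma 2.1 (b) and Theorem 1.2 give minimaxity.

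Conversely, suppose that $\eta$ is minimax for infinitely many $p$. Along these values $\Psi^*\le p+o(p)$. Fix $l>1$ and apply (2.4) with $b=1$ and $\lambda=lp$. Then $a\le1/l+o(1)$ and $V(a)\le lp(1-a)$. Since $V$ is decreasing and the limit of $V/p$ is unbounded at zero, $a$ stays in a compact subset of $(0,1)$. Hence

$$\chi\le\max_a\{(1+l)(1-a)+\log a\}=l-\log(1+l).$$

Letting $l\downarrow1$ gives $\chi\le1-\log2$. ∎

It remains to prove the two lemmas. Differentiation of (1.3) gives

$$P(b):=\frac{2\{bg(b)\}'}{g(b)}=\sum\frac{1-b}{(1-\delta_ib)^2}-2\nu+2(1-\nu)\frac b{1-b}.\tag{2.17}$$

**LEMMA 2.1.** (a) *For $b\le\frac12$, $\;|P(b)-q+(D+2)b-(D_2+2-2\nu)b^2|\le Cpb^3$.*

(b) *For $b<1$, $\;\Psi(b)\le\sup_{a\le b}P(a)$. If $c>0$ and $2\le P(a)\le p(1-ca^2)$ for all $a\le b$, then $\Psi(b)\le p(1-cb^2/3)$.*

(c) *There is an absolute constant $\beta_0\in(0,\frac12]$ such that $\Psi(b)\ge P(b)-2$ for $b\le\beta_0$ and $p\ge8$.*

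**Proof.** Part (a) is the Taylor expansion of (2.17).

For (b), let $a\uparrow b$ in (1.4). This gives

$$\Psi(b)\le\frac{2bg(b)}{G(b)}=\frac1{G(b)}\int_0^bP(a)g(a)\,da,$$

and the first assertion follows. If $P\ge2$ on $(0,b]$, then $g$ is non-decreasing there. The mean of $a^2$ under $g/G(b)$ is then at least $b^2/3$, which gives the second assertion.

For (c), we have $(\log g)''\le-(q/2-1)b^{-2}+Cp$ on $(0,\frac12]$, and $q/2-1\ge p/4$. So $\log g$ is concave on $(0,\beta_0]$ for a suitable $\beta_0$. For $b\le\beta_0$, its derivative on $(0,b]$ is at least $\mu=\{P(b)-2\}/(2b)$. Thus $g(x)\le e^{-\mu(b-a)}g(x+b-a)$ for $x\le a<b$. Integration gives $G(a)\le e^{-\mu(b-a)}G(b)$, and so $\Psi(b)\ge2\mu b$. ∎

**LEMMA 2.2.** *For every $\alpha>0$ there are $L$ and $p_1$, depending only on $\alpha$, with the following property. If $p\ge p_1$, $D\ge0$, $V(\frac12)\le2p$ and $S\ge Lp$, then, with $\rho=p/S$,*

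$$R(\xi)-p\le-\tfrac12D\rho+(D_2+\alpha p)\rho^2.$$

**Proof.** In this proof $o(1)$ refers to $p\to\infty$ and $\rho\to0$, uniformly in all other quantities. We call a term negligible if it is $O(S^{-2})$. Such a term is $o(p\rho^2)$.

Let $\Omega=\{\|Z\|\le p^{1/2}+S^{1/4}\}$. On $\Omega$ we have $\|X\|^2=S(1+o(1))$. By Gaussian concentration, $\Pr(\Omega^c)\le\exp(-S^{1/2}/2)$. Hence any variable bounded by $C(S+\|Z\|^2)$ has a negligible expectation over $\Omega^c$.

We first remove the range $b>\frac12$. Put $J(b)=\sum X_i^2k_i=\sum W_i^2b_i$. Bound the normalizing integral of (2.1) from below by its part over $(0,\frac1{16}]$. By (2.5),

$$\langle e^{J/2}\rangle\le\exp\tfrac12\{p+V(\tfrac1{16})+J(\tfrac1{16})\}\le\exp(Cp+\|X\|^2/30).$$

In particular, $\langle J\rangle\le Cp+\|X\|^2$ for every $X$. For $b>\frac12$ we have $J\ge\|X\|^2/2$, and so $\langle(1+J)1_{b>1/2}\rangle\le e^{-S/10}$ on $\Omega$. Moreover, $F+N=\sum(W_i-Z_i)W_ib_i$ lies between $-\|Z\|^2$ and $2J+\|Z\|^2$.

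Let the subscript $0$ denote the posterior conditioned on $b\le\frac12$. Then

$$\langle F+N\rangle\le\langle F+N\rangle_0+2\big\langle(J+\|Z\|^2)1_{b>1/2}\big\rangle,$$

and the last term has negligible expectation. In (2.3) write $\xi_i=X_i-(X_i-\xi_i)$, and apply Stein's identity to $X_i\langle k_i\rangle_0$. This gives

$$R(\xi)-p\le E\Delta+O(S^{-2}),\qquad \Delta=\langle J\rangle_0-q-\sum d_i\langle k_i\rangle_0+\sum d_iX_i^2\operatorname{Var}_0k_i.\tag{2.18}$$

Since $k_i\le1$ on $(0,\frac12]$, the contribution of $\Omega^c$ to $E\Delta$ is negligible. From now on we work on $\Omega$.

Let $\pi_0$ be the conditioned posterior density, and put $\ell=b/(1-b)$. Then $2(b\pi_0)'=(q-Q)\pi_0$, where

$$Q=J+\sum\delta_iX_i^2k_i^2-\sum\delta_ik_i-2(1-\nu)\ell.$$

For $f$ smooth on $[0,\frac12]$, integration by parts gives

$$\langle f(Q-q)\rangle_0=2\langle bf'\rangle_0-f(\tfrac12)\pi_0(\tfrac12).\tag{2.19}$$

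On $(0,\frac12]$ we have $k_i=b+\delta_ib^2+O(b^3)$ and

$$(\|X\|^2-Cp)\,b\le Q\le\|X\|^2(b+Cb^2).\tag{2.20}$$

Hence $(\log\pi_0)'\le-S/4$ on $[\frac14,\frac12]$, and so $\pi_0(\frac12)\le8e^{-S/32}$.

Take $f=1,b,b^2$ in (2.19). The lower bound in (2.20) gives $\langle b^j\rangle_0\le(1+o(1))\rho^j$ for $j=1,2,3$. The upper bound, with $f=1$, then gives $\langle b\rangle_0\ge(1-o(1))\rho$. Therefore

$$\langle b\rangle_0=(1+o(1))\rho,\qquad\langle b^2\rangle_0=(1+o(1))\rho^2,\qquad\operatorname{Var}_0\ell\le16\operatorname{Var}_0b=o(\rho^2).\tag{2.21}$$

Next take $f=\ell-\langle\ell\rangle_0$. This gives $\operatorname{Cov}_0(\ell,Q)\le2\langle b\rangle_0+O(\rho^2)$. The functions $k_i$ and $\ell-k_i$ are non-decreasing, so

$$\operatorname{Var}_0k_i\le\operatorname{Cov}_0(\ell,k_i)\le\operatorname{Var}_0\ell,\qquad\operatorname{Cov}_0(\ell,k_i^2)\ge0.$$

It follows that

$$\sum X_i^2\operatorname{Var}_0k_i\le\operatorname{Cov}_0(\ell,Q)+(p+2)\operatorname{Var}_0\ell\le2\langle b\rangle_0+o(p\rho^2).\tag{2.22}$$

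Finally, (2.19) with $f=1$, together with $k_i\ge b$, gives

$$\langle J\rangle_0-q\le\sum\delta_i\langle k_i\rangle_0+2(1-\nu)\langle\ell\rangle_0-\langle b^2\rangle_0\sum\delta_iX_i^2.$$

Substitute this and (2.22) in (2.18). Using (2.21) and the identity $\sum(\delta_i-d_i)+4-2\nu=-D$, we find that on $\Omega$

$$\Delta\le-D\langle b\rangle_0+\rho^2\sum\delta_i(\delta_i-d_i)-(1-o(1))\rho^2\sum\delta_iX_i^2+o(p\rho^2).$$

Up to a negligible term, $E\{1_\Omega\sum\delta_iX_i^2\}\ge\sum\delta_id_i$. Also $E\{1_\Omega\langle b\rangle_0\}\ge\rho/2$, and $\sum\delta_i(\delta_i-2d_i)=D_2$. Taking expectations proves the lemma. ∎

## 3. Admissibility of $\eta(X)$

In terms of $W$, the problem has identity covariance and squared error loss. We use the following tests of Brown [7], which are applied to hierarchical priors in [5]. Let $\hat\theta$ be a generalized Bayes estimator with marginal density $m_\pi$, and suppose that $\|\hat\theta(w)-w\|$ is bounded. Let $A_1(r)$ and $A_2(r)$ be the averages of $m_\pi$ and of $1/m_\pi$ over the sphere $\|w\|=r$. Then $\hat\theta$ is admissible if

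$$\int_1^\infty\frac{r^{1-p}}{A_1(r)}\,dr=\infty,\tag{3.1}$$

and it is inadmissible if

$$\int_1^\infty r^{1-p}A_2(r)\,dr<\infty.\tag{3.2}$$

Fix $p$, $\Sigma$ and $0<\nu<p/2$. By (2.9), $\|\hat\theta(w)-w\|$ is bounded. Also by (2.9), for $\|w\|\ge1$ the marginal density of $W$ lies between two positive multiples of $\|w\|^{2\nu-p}$. The integrands in (3.1) and (3.2) are therefore both of exact order $r^{1-2\nu}$. Hence $\eta(X)$ is admissible if and only if $\nu\le1$. This completes the proofs of Theorems 1.2 and 1.3.

## REFERENCES

[1] ALAM, K. (1973). A family of admissible minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **1** 517–525.

[2] BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[3] BERGER, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4** 223–226.

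[4] BERGER, J. O. and ROBERT, C. (1990). Subjective hierarchical Bayes estimation of a multivariate normal mean: on the frequentist interface. *Ann. Statist.* **18** 617–651.

[5] BERGER, J. O. and STRAWDERMAN, W. E. (1996). Choice of hierarchical priors: admissibility in estimation of normal means. *Ann. Statist.* **24** 931–951.

[6] BOCK, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **3** 209–218.

[7] BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[8] BROWN, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* **70** 417–427.

[9] EFRON, B. and MORRIS, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4** 11–21.

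[10] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[11] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.

[12] KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

[13] MARUYAMA, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.

[14] MARUYAMA, Y., BROWN, L. D. and GEORGE, E. I. (2022). Ensemble minimaxity of James–Stein estimators. arXiv:2206.10856.

[15] MARUYAMA, Y. and MATSUDA, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

[16] MORRIS, C. N. and LYSY, M. (2012). Shrinkage estimation in multilevel normal models. *Statist. Sci.* **27** 115–134.

[17] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
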